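\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mn}[1]{|\!|\!|#1|\!|\!|}

\title{The complexity of bi-local solutions of bilevel programs\\ under perturbations of constant size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
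\maketitle

\begin{abstract}
Bi-local solutions were proposed as a workable solution concept for bilevel programs with a nonconvex lower level problem. We determine their complexity, in a perturbation-robust sense, for programs with a linear upper level objective, a quadratic lower level objective and box constraints. For an absolute constant $\varepsilon>0$, it is $\Sigma_3^p$-complete to distinguish the programs all of whose $\varepsilon$-perturbations have a bi-local solution from those none of whose $\varepsilon$-perturbations has one. Perturbations change the coefficients of the two objectives; vectors are measured in the maximum norm and matrices by their absolute row and column sums. The hard programs are sparse and have bounded coefficients, and their bi-local solutions satisfy all the Jacobian uniqueness conditions except strict complementarity. The corresponding problem lies in $\Sigma_2^p$ for the global optimal value, and in NP for local minimax points of quadratic functions. In this sense bi-local solutions are harder than global ones, unless the polynomial hierarchy collapses. We also prove that checking local or bi-local optimality is $\Pi_2^p$-hard under the same perturbations.
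\end{abstract}

{\bf 2020 Mathematics Subject Classification.} 90C26, 90C46, 90C60, 68Q17

\medskip
{\bf Keywords:} Bilevel programs, bi-local solutions, Jacobian uniqueness conditions, optimality conditions, polynomial hierarchy, perturbation of data.

\section{Introduction}
In a bilevel program, a leader makes a decision knowing that a follower will answer with an optimal solution of a problem that depends on this decision. The model goes back to Stackelberg games and is now common in economics, engineering and machine learning; see \cite{Dempe}. We study the problem
\begin{eqnarray*}
(BP)\qquad \min && F(x,y)\\
{\rm s.t.} && x\in X,\quad y\in S(x),
\end{eqnarray*}
where $S(x)$ is the set of global minimizers of
\[
(P_x)\qquad \min\ f(x,y)\quad {\rm s.t.}\quad y\in Y.
\]
The sets $X\subset\R^n$ and $Y\subset\R^m$ are compact boxes with nonempty interior, and $F,f$ are continuous. Hence (BP) always has a global solution.

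When $(P_x)$ is nonconvex, even feasibility in (BP) is a global property. Following the definition of local minimax points by Jin, Netrapalli and Jordan \cite{JNJ}, Liu, Xu and Zhang \cite{LXZ} introduced \emph{bi-local solutions}, for which both players search only near the reference point. They assumed the Jacobian uniqueness conditions for the lower level problem: the Karush--Kuhn--Tucker (KKT) conditions, the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition (SOSC). Under these conditions, bi-local solutions are the local solutions of the one-level KKT reformulation. This yields explicit second-order conditions and local linear convergence of the augmented Lagrangian method. Optimality conditions under other hypotheses were given by Falk and Liu \cite{FL}, Mehlitz and Zemkoho \cite{MZ}, Benko et al.\ \cite{BGYZZ} and Bai et al.\ \cite{BYYZ}.

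Two questions lie behind this work. Does localizing both levels make a bilevel program easier? And are there checkable optimality conditions that recognize the solutions of typical bilevel programs, with no assumption imposed at the solution?

Worst-case hardness does not answer questions about typical data. Murty and Kabadi \cite{MK} proved that checking local optimality in quadratic programming is intractable unless P${}={}$NP. Ahmadi and Zhang \cite{AZ} proved the same for finding a local minimizer, and Vicente, Savard and J\'udice \cite{VSJ} for checking local optimality in linear bilevel programming. In nonlinear programming, however, the difficulty of checking disappears under perturbation. Spingarn and Rockafellar \cite{SR} showed that generically every local minimizer satisfies the Jacobian uniqueness conditions, and these can be tested by linear algebra. For bilevel programs, Jongen and Shikhman \cite{JS} obtained generic optimality conditions when $n=1$ and pointed out obstacles for larger $n$. Jiang et al.\ \cite{JHHZ} proved lower level regularity for almost every $x$ after a random perturbation, but a solution may lie in the exceptional set. For global solutions, Bolte et al.\ \cite{BLPV} proved that polynomial bilevel programming is $\Sigma_2^p$-hard.

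We give negative answers to both questions, in the senses stated below, unless the polynomial hierarchy collapses. The answers are already negative for linear $F$ and quadratic $f$, and they persist under perturbations whose size does not decrease with the dimension. The main results are the following.
\begin{itemize}
\item It is $\Sigma_3^p$-complete to decide whether all or none of the linear--quadratic programs within distance $\varepsilon$ of a given one have a bi-local solution, under the promise that one of the two cases holds (Theorem \ref{main}). Hardness holds for an absolute constant $\varepsilon$ and for sparse programs with bounded coefficients. At their bi-local solutions, strict complementarity is the only Jacobian uniqueness condition that fails.
\item The analogous problem for the global optimal value lies in $\Sigma_2^p$. The problem lies in NP if strict complementarity and the SOSC are required at the solution, and also for quadratic minimax problems (Proposition \ref{easy}). The third level is therefore specific to the bilevel extension of local minimax points.
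\item Checking whether a point is a local solution of a linear--quadratic program, in the classical or the bi-local sense, is $\Pi_2^p$-hard under the same perturbations (Theorem \ref{check}). Unless $\Sigma_2^p=\Pi_2^p$, every sufficient optimality condition that is decidable in $\Sigma_2^p$ misses a local solution of every program of polynomial size in some ball of radius $\varepsilon$ (Corollary \ref{nocond}).
\end{itemize}

The proof rests on the following mechanism. Without strict complementarity, the leader can induce one of exponentially many infinitesimal responses, but must pay to block the follower's alternatives to it. We make this price depend on the satisfiability of a formula. Several ingredients are borrowed. Encoding a combinatorial problem in the zeros of a copositive form goes back to \cite{MK}. The use of homogeneity to exclude all but a few candidate minimizers is in the spirit of \cite{AZ}, and an example with no local minimax point appears in \cite{JNJ}. To obtain constants independent of the dimension, we use the gap theorem of Haviv, Regev and Ta-Shma \cite{HRT} and the expander technique of Papadimitriou and Yannakakis \cite{PY}.

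Section \ref{sec2} presents the solution concepts and the decision problem. Section \ref{sec3} describes the lower level solution mapping without strict complementarity and derives an exact optimality condition. Section \ref{sec4} contains the complexity results and their consequences, and Section \ref{sec5} gives conclusions.

Our notation is as follows. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $l_2$-, $l_1$- and maximum norms, and $\B_\rho(y)$ for the closed Euclidean ball. For a matrix $A$, $\mn{A}$ is the largest of its absolute row sums and absolute column sums. This norm is submultiplicative, does not increase on passing to a submatrix, and bounds the operator norms of $A$ and $A^T$ for all three vector norms. A symmetric matrix $M$ is strictly copositive if $v^TMv>0$ for all nonzero $v\ge0$. The \emph{size} of a rational object is the length of its binary encoding. A promise problem lies in a complexity class if some language of that class contains all its positive instances and none of its negative instances.

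\section{Solution concepts}\label{sec2}
A \emph{local solution} of (BP) is a local minimizer of $F$ on the feasible set. Given a reference point $(x^*,y^*)\in X\times Y$ and $\rho>0$, put
\[
S_\rho(x)=\argmin\{f(x,y):y\in Y\cap\B_\rho(y^*)\},\qquad
\cG_\rho=\{(x,y):x\in X,\ y\in S_\rho(x)\}.
\]

\begin{definition}[{\cite[Definition 2.2]{LXZ}}]
The point $(x^*,y^*)$ is a \emph{bi-local solution} of (BP) if there are $\delta_0>0$ and $\eta:(0,\delta_0]\to(0,\infty)$, with $\eta(\delta)\to0$ as $\delta\to0$, such that for every $\delta\in(0,\delta_0]$ we have $y^*\in S_{\eta(\delta)}(x^*)$ and
\[
F(x,y)\ge F(x^*,y^*)\quad\text{whenever }(x,y)\in\cG_{\eta(\delta)}\text{ and }\|x-x^*\|\le\delta .
\]
\end{definition}

Positivity of $\eta$ is implicit in \cite{LXZ}. With $\eta\equiv0$, the origin would be a bi-local solution for $F=y$ and $f=(y-x)^2$, contrary to \cite[Theorem 4.1]{LXZ}. For $F=-f$, the definition gives the local minimax points of $F$.

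\begin{lemma}\label{loc}
Consider the property that $F(x,y)\ge F(x^*,y^*)$ for all $(x,y)\in\cG_\rho$ close to $(x^*,y^*)$.
\begin{itemize}
\item[(i)] A bi-local solution has this property for every $\rho>0$.
\item[(ii)] If the property holds for some $\rho$ with $S_\rho(x^*)=\{y^*\}$, then $(x^*,y^*)$ is a bi-local solution.
\end{itemize}
In particular, if $S(x^*)=\{y^*\}$, then $(x^*,y^*)$ is a bi-local solution if and only if it is a local solution.
\end{lemma}
\begin{proof}
For (i), choose $\delta$ with $\eta(\delta)\le\rho$. Every point of $\cG_\rho$ in $\B_\delta(x^*)\times\B_{\eta(\delta)}(y^*)$ belongs to $\cG_{\eta(\delta)}$.

For (ii), put $\eta(\delta)=\delta+\sup\{\|y-y^*\|:(x,y)\in\cG_\rho,\ \|x-x^*\|\le\delta\}$. By compactness, $\eta(\delta)\to0$. Once $\eta(\delta)\le\rho$, we have $S_{\eta(\delta)}(x)=S_\rho(x)$ for $x\in X\cap\B_\delta(x^*)$, and (ii) follows. For the last assertion, take $\rho$ so large that $Y\subset\B_\rho(y^*)$.
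\end{proof}

\begin{definition}
A \emph{linear--quadratic program} $\sP$ is a problem (BP) with
\[
F(x,y)=\alpha^Ty+\beta^Tx,\qquad f(x,y)=\tfrac12y^TQy+(Ax+q)^Ty,\qquad Q=Q^T.
\]
The \emph{distance} between two such programs with the same boxes is
\[
\max\{\|\alpha-\alpha'\|_\infty,\ \|\beta-\beta'\|_\infty,\ \|q-q'\|_\infty,\ \mn{Q-Q'},\ \mn{A-A'}\}.
\]
A linear--quadratic program with real coefficients at distance at most $\varepsilon$ from $\sP$ is an \emph{$\varepsilon$-perturbation} of $\sP$. The promise problem {\sc Bi-local} is to distinguish, given a rational $\sP$ and a rational $\varepsilon>0$, between the cases
\begin{itemize}
\item[(Y)] every $\varepsilon$-perturbation of $\sP$ has a bi-local solution;
\item[(N)] no $\varepsilon$-perturbation of $\sP$ has a bi-local solution.
\end{itemize}
\end{definition}

If $Q$ and $A$ have at most $\Delta$ nonzero entries in each row and column, then an $\varepsilon$-perturbation may change all these entries simultaneously by $\varepsilon/\Delta$, and all entries of $\alpha,\beta,q$ by $\varepsilon$. Dense perturbations are allowed too.

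The next example shows the mechanism on which our construction is based.

\begin{example}
Let $X=[-1,1]^2$, $Y=[0,1]^2$ and
\[
F=5(y_1+y_2)-2(x_1+x_2),\qquad f=\tfrac12(y_1^2+y_2^2)+2y_1y_2-x^Ty .
\]
A lower level minimizer near the origin has at most one positive coordinate. For small $s>0$, the point $y=(s,0)$ is a KKT point if $x_1=s$ and $x_2\le2s$, but it is a global minimizer only if $x_2\le s$. The leader must lower $x_2$ to block the alternative response $(0,x_2)$, and then $F\ge s$. The response $y=0$ requires $x\le0$. Thus the origin is a bi-local solution. It is not a local solution of the KKT reformulation, because $F=-s$ at $x=(s,2s)$, $y=(s,0)$.
\end{example}

\section{The solution mapping of the lower level problem without strict complementarity}\label{sec3}
In this section (BP) is linear--quadratic and $y^*$ is a KKT point of $(P_{x^*})$. After changing the signs of some coordinates, we may assume that every bound active at $(x^*,y^*)$ is a lower bound. Let $J$ be the set of coordinates of $x^*$ that are at a bound. Put $w^*=\nabla_yf(x^*,y^*)$ and
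\[
I_f=\{j:y_j^*\text{ is not at a bound}\},\quad
I_0=\{j\notin I_f:w_j^*=0\},\quad I_+=\{j:w_j^*>0\}.
\]
The LICQ always holds for a box. Strict complementarity means $I_0=\emptyset$. The SOSC means that $d^TQd>0$ for every nonzero $d$ in the critical cone $\mathcal C=\{d:d_{I_+}=0,\ d_{I_0}\ge0\}$.

We begin with a necessary condition that requires no regularity.

\begin{lemma}\label{nec}
Let $(x^*,y^*)$ be a bi-local solution. Then $F(d_x,d_y)\ge0$ whenever
\begin{equation}\label{adm}
(d_x)_J\ge0,\qquad (d_y)_{I_0\cup I_+}=0,\qquad (Qd_y+Ad_x)_{I_f\cup I_0}=0 .
\end{equation}
\end{lemma}
\begin{proof}
Since $y^*$ is a local minimizer, there is $\rho>0$ such that $\frac12e^TQe+(w^*)^Te\ge0$ whenever $e_{I_0\cup I_+}\ge0$ and $\|e\|\le4\rho$. Let $(x^t,y^t)=(x^*,y^*)+t(d_x,d_y)$ with $t>0$ small. Then $x^t\in X$ and $y^t\in Y\cap\B_\rho(y^*)$. The gradient $\nabla_yf(x^t,y^t)$ vanishes outside $I_+$ and is at least $w^*/2$ on $I_+$. For $y\in Y\cap\B_\rho(y^*)$ and $e=y-y^t$, it follows that
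\[
f(x^t,y)-f(x^t,y^t)\ge\tfrac12e^TQe+\tfrac12(w^*)^Te
=\tfrac14\Big(\tfrac12(2e)^TQ(2e)+(w^*)^T(2e)\Big)\ge0 .
\]
Hence $(x^t,y^t)\in\cG_\rho$, and Lemma \ref{loc}(i) applies.
\end{proof}

For a strictly copositive matrix $M$, define the cone
\[
\Gamma(M)=\{(v,w):v\ge0,\ \tfrac12d^TMd+w^Td\ge0\ \text{ for all }d\ge-v\}.
\]
Thus $(v,w)\in\Gamma(M)$ means that $v$ is a global minimizer, on the nonnegative orthant, of a quadratic function with Hessian $M$ and with gradient $w$ at $v$. In particular, $w\ge0$ and $v^Tw=0$.

The SOSC holds if and only if $Q_{I_fI_f}$ is positive definite and the Schur complement
\begin{equation}\label{schur}
M=Q_{I_0I_0}-Q_{I_0I_f}Q_{I_fI_f}^{-1}Q_{I_fI_0}
\end{equation}
is strictly copositive. The next lemma is the quadratic case of a standard reduction in sensitivity analysis; cf.\ \cite{BS}.

\begin{lemma}\label{model}
Suppose that the SOSC holds and $\rho>0$ is small. Then $S_\rho(x^*)=\{y^*\}$. For small $d_x$, we have $y^*+d_y\in S_\rho(x^*+d_x)$ if and only if
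\begin{equation}\label{sub}
(d_y)_{I_+}=0,\qquad (Qd_y+Ad_x)_{I_f}=0
\end{equation}
and the pair $v=(d_y)_{I_0}$, $w=(Qd_y+Ad_x)_{I_0}$ belongs to $\Gamma(M)$. All such $d_y$ are $O(\|d_x\|)$.
\end{lemma}
\begin{proof}
By the SOSC, $y^*$ is a strict local minimizer. So $S_\rho(x^*)=\{y^*\}$, and the points of $S_\rho(x^*+d_x)$ tend to $y^*$ as $d_x\to0$. They are then KKT points with a positive gradient on $I_+$, so they lie in $y^*+\mathcal C$.

For $d\in\mathcal C$, the function $f(x^*+d_x,y^*+d)$ differs by a constant from $\frac12d^TQd+(Ad_x)^Td$. By the SOSC, the latter has minimizers on $\mathcal C$. They are $O(\|d_x\|)$, so they give points of $Y\cap\B_\rho(y^*)$. Hence they form exactly the set $S_\rho(x^*+d_x)-y^*$.

Finally, $d_y\in\mathcal C$ is such a minimizer if and only if $\frac12e^TQe+(Qd_y+Ad_x)^Te\ge0$ for all $e$ with $e_{I_+}=0$ and $e_{I_0}\ge-v$. This forces the second equation in \eqref{sub}. Minimizing over $e_{I_f}$ then gives the inequality that defines $\Gamma(M)$.
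\end{proof}

\begin{definition}
The \emph{defining functions} of a linear--quadratic program are the following affine functions of $(x,y)$: the slacks of the bounds on $x$ and $y$, and the components of $\nabla_yf$. The point $(x^*,y^*)$ is a \emph{regular vertex} if $y^*$ is a KKT point of $(P_{x^*})$ satisfying the SOSC, and the gradients of the defining functions that vanish at $(x^*,y^*)$ form a basis of $\R^{n+m}$.
\end{definition}

At a regular vertex, $((d_x)_J,v,w)$ are linear coordinates on the subspace \eqref{sub}. On this subspace we can therefore write, in a unique way,
\begin{equation}\label{coord}
F(d_x,d_y)=\hat\beta^T(d_x)_J+\gamma^Tv+\omega^Tw .
\end{equation}

\begin{proposition}[Exact optimality condition]\label{exact}
A regular vertex is a bi-local solution if and only if $\hat\beta\ge0$ and $\gamma^Tv+\omega^Tw\ge0$ for all $(v,w)\in\Gamma(M)$.
\end{proposition}
\begin{proof}
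By Lemma \ref{model}, in these coordinates $\cG_\rho$ coincides near the vertex with the cone $\R^J_+\times\Gamma(M)$. Apply Lemma \ref{loc}.
\end{proof}

For the upper bound we need to approximate points of $\Gamma(M)$ by rational points of $\Gamma(M)$.

\begin{lemma}\label{dense}
Let $M$ be rational and strictly copositive, with all principal minors nonzero. There is a number $H$, with $\log H$ polynomially bounded in the size of $M$, for which the following holds. If $(v,w)\in\Gamma(M)$, $\|(v,w)\|_1=1$ and $l\in\mathbb N$, then $\Gamma(M)$ contains a rational point at $l_1$-distance at most $H2^{-l}$ from $(v,w)$, of size polynomial in $l$ and the size of $M$. Moreover, for such $M$, membership of a rational point in $\Gamma(M)$ is in {\rm coNP}.
\end{lemma}
\begin{proof}
In this proof, $O(\cdot)$ hides factors whose logarithms are polynomially bounded in the size of $M$. For any $\tilde g$, the function $\frac12z^TMz+\tilde g^Tz$ has a minimizer $\tilde v$ on the orthant. On its support $T$ we have $\tilde v_T=-M_{TT}^{-1}\tilde g_T$. Hence $\tilde v=O(\|\tilde g\|)$, and $\tilde v$ is rational of polynomial size when $\tilde g$ is. This already proves the last assertion.

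Let $S$ be the support of $v$ and let $\tau=2^{-l}$. The matrix $M_{SS}$ is positive semidefinite and nonsingular, so $\|d_S\|^2=O(d_S^TM_{SS}d_S)$ for all $d_S$. Put $g=w-Mv+\tau\mathbf 1_{S^c}$, where $\mathbf 1_{S^c}$ is the indicator vector of the complement of $S$. Round $g$ to a rational $\tilde g$ of polynomial size with $\|\tilde g-g\|\le\tau^3$. Let $\tilde v$ be a minimizer for $\tilde g$ and put $d=\tilde v-v$, so that $d=O(1)$ and $d_{S^c}\ge0$. Comparing the values at $\tilde v$ and $v$ gives
\[
\big(\tfrac12d^TMd+w^Td\big)+\tau\|d_{S^c}\|_1\le\tau^3\|d\|=O(\tau^3).
\]
The bracket is nonnegative, so $d_{S^c}=O(\tau^2)$. Since $w^Td\ge0$, we also have $d^TMd\le O(\tau^3)$. Therefore $d_S^TM_{SS}d_S=O(\tau^2)$ and $d=O(\tau)$. The point $(\tilde v,M\tilde v+\tilde g)$ has the required properties.
\end{proof}

\section{Complexity of bi-local solutions and applications to optimality conditions}\label{sec4}
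The main result is the following theorem. Part (i) is proved in Sections \ref{s41} and \ref{s42}, and part (ii) in Section \ref{s43}. The consequences are drawn in Section \ref{s44}.

\begin{theorem}[$\Sigma_3^p$-completeness]\label{main}\leavevmode
\begin{itemize}
\item[(i)] There are absolute constants $\varepsilon,c,\Delta>0$ such that {\sc Bi-local} is $\Sigma_3^p$-hard for this fixed $\varepsilon$. The hard programs have all coefficients and bounds in a fixed finite set of rationals, and at most $\Delta$ nonzero entries in each row and column of $Q$ and $A$. Every bi-local solution of each of their $\varepsilon$-perturbations is a regular vertex. In case {\rm(Y)}, each $\varepsilon$-perturbation, with objective $F'$, has a bi-local solution $(x^*,y^*)$ such that, for small $\rho$,
\begin{equation}\label{sharp}
F'(x,y)\ge F'(x^*,y^*)+c\,\|(x,y)-(x^*,y^*)\|_1\quad\text{for all }(x,y)\in\cG_\rho\text{ near }(x^*,y^*).
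\end{equation}
\item[(ii)] {\sc Bi-local} lies in $\Sigma_3^p$, for arbitrary linear--quadratic programs and with $\varepsilon$ part of the input.
\end{itemize}
\end{theorem}

\subsection{A cone that encodes a quantified formula}\label{s41}
We use two known results. The first is a gap version of quantified satisfiability.

\begin{theorem}[Haviv, Regev and Ta-Shma \cite{HRT}]\label{hrt}
There are constants $D_0$ and $\theta_0>0$ for which the following problem is $\Sigma_3^p$-hard. Given a 3-CNF formula with three blocks of variables $V_1,V_2,V_3$, each variable occurring at most $D_0$ times, distinguish between these cases:
\begin{itemize}
\item[(a)] there is an assignment to $V_1$ such that, for every assignment to $V_2$, some assignment to $V_3$ satisfies all clauses;
\item[(b)] for every assignment to $V_1$ there is an assignment to $V_2$ such that every assignment to $V_3$ violates at least a fraction $\theta_0$ of the clauses.
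\end{itemize}
With $V_1=\emptyset$, the problem is $\Pi_2^p$-hard.
\end{theorem}

The second is the existence of expanders; see \cite{PY,HLW}. There are constants $D\ge D_0$ and a rational $h\in(0,1]$ such that, on any finite vertex set, one can construct in polynomial time a graph of maximum degree at most $D$ whose edge set $E$ satisfies
\begin{equation}\label{exp}
\sum_{ij\in E}|u_i-u_j|\ge h\sum_i|u_i-\tau|,\qquad
\sum_{ij\in E}(u_i-u_j)^2\ge h\sum_i(u_i-\bar u)^2
\end{equation}
for every vector $u$ with median $\tau$ and mean $\bar u$. The first inequality is edge expansion applied to the level sets of $u$, and the second is the spectral gap. From now on, a \emph{constant} depends only on $D$, $h$ and $\theta_0$.

Take a formula as in Theorem \ref{hrt}. Delete the variables that do not occur, and then double the number of variables by adding unused variables to $V_2$. Let $V=V_1\cup V_2\cup V_3$, $N=|V|$ and $k=|V_2|$. Then $k\ge N/2$, and the number of clauses lies between $N/6$ and $DN$. Fix a rational constant $\theta\in(0,1/4]$ with $2D\theta\le\theta_0/6$.

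Call $a\in\{0,1\}^{V_1}$ \emph{good} if, for every $b\in\{0,1\}^{V_2}$, the pair $(a,b)$ extends to a satisfying assignment. Call $a$ \emph{bad} if, for some $b$, every extension of $(a,b)$ violates at least $2D\theta N$ clauses. In case (a) some $a$ is good, and in case (b) every $a$ is bad. Since each variable occurs at most $D$ times, a bad $a$ and its witness $b$ have the following property:
\begin{equation}\label{far}
\begin{gathered}
\text{every assignment extending $a$ differs from $b$ in at least $\theta N$ variables of $V_2$,}\\
\text{or violates at least $\theta N$ clauses.}
\end{gathered}
\end{equation}

Let $E_1$ and $E_2$ be expanders on $V$ and $V_2$, respectively. The two literals of a variable $i$ are written $i0$ and $i1$; under an assignment $\sigma$, the true one is $i\sigma_i$. For each clause $C$, choose a variable $i(C)$ occurring in it. We introduce a vector $v=(s,z)$, with index set $\cK$, as follows.
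\begin{itemize}
\item The vector $s$ consists of the \emph{selectors} $s_{i0},s_{i1}$ for $i\in V_2$.
\item The vector $z$ contains the \emph{formula variables} $z_{i0},z_{i1},u_i$ for $i\in V$, and $z_C$ for each clause $C$. It also contains the \emph{edge variables} $z_e,z_{e,i},z_{e,j}$ for each $e=ij\in E_2$.
\end{itemize}
Define the quadratic form
\begin{align*}
R(z)={}&\sum_{i\in V}\big[(z_{i0}+z_{i1}-u_i)^2+z_{i0}z_{i1}\big]+\sum_{ij\in E_1}(u_i-u_j)^2\\
&+\sum_C\Big(\sum_{\ell\in C}z_\ell-u_{i(C)}-2z_C\Big)^2+\sum_{e=ij\in E_2}(z_{e,i}+z_{e,j}-z_e)^2 .
\end{align*}
For a literal $\ell$ of a variable $i\in V_2$, put $L_\ell(z)=z_\ell+\sum_{e\in E_2,\,e\ni i}z_{e,i}$. Fix the constants
\[
\Lambda=\frac2h,\qquad \nu=\frac{\theta}{4(3\Lambda D+4D+12)},
\]
and let $K$ be the constant of Lemma \ref{err} below. The symmetric matrix $M$ is now defined by
\begin{equation}\label{M}
\tfrac12v^TMv=\sum_{i\in V_2}\big(\tfrac12s_{i0}^2+\tfrac12s_{i1}^2+2s_{i0}s_{i1}\big)+\sum_\ell s_\ell L_\ell(z)+KR(z)+\tfrac{\nu^2}2\|z\|^2 .
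\end{equation}
Each row of $M$ has boundedly many nonzero entries, so $\mn M\le\mu$ for an integer constant $\mu$. Also $v^TMv\ge\nu^2\|v\|^2$ for $v\ge0$.

For $a\in\{0,1\}^{V_1}$, let $\cK^a$ be obtained from $\cK$ by deleting the variables $z_\ell$ whose literal $\ell$ belongs to a variable of $V_1$ and is false under $a$. Let $M^a$ be the corresponding principal submatrix. In formulas, deleted variables are read as zero.

Let the weight $\omega_j$ be $\theta/8$ for selectors, $1$ for formula variables and $\Lambda$ for edge variables. We consider linear functions $\Psi(v,w)=\gamma^Tv+\omega^Tw$ on $\R^{\cK^a}\times\R^{\cK^a}$ with
\begin{equation}\label{gam}
\gamma_j=-\Big(1-\frac\theta2\Big)-\frac\Lambda2\deg_{E_2}(i)\ \text{ for the selectors of }i\in V_2,\qquad \gamma_j\ge1\ \text{ otherwise}.
\end{equation}

\begin{lemma}\label{err}
There is an integer constant $K$ with the following property. Let $a$ be bad with witness $b$, and let $z\ge0$ vanish outside $\cK^a$. Then there are $\lambda_i,\rho_i\ge0$, $i\in V_2$, such that
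\[
L_{ib_i}(z)\le\lambda_i+\rho_i,\qquad
\sum_i\lambda_i\le(k-\theta N)\bar u+\sum_{e\in E_2}z_e,\qquad
\sum_i\rho_i^2\le KR(z),
\]
where $\bar u=N^{-1}\sum_{i\in V}u_i$.
\end{lemma}
\begin{proof}
We bound each of the at most $D+1$ summands of $L_{ib_i}(z)$ by a main term plus an error, both nonnegative. We then let $\lambda_i$ be the sum of the main terms and $\rho_i$ the sum of the errors. By the Cauchy--Schwarz inequality, it suffices for the last claim that the squares of all errors sum to $O(R(z))$.

For $e=ij\in E_2$, use the error $r_e=(z_{e,i}+z_{e,j}-z_e)_+$ for both $z_{e,i}$ and $z_{e,j}$. The main terms $(z_{e,i}-r_e)_+$ and $(z_{e,j}-r_e)_+$ have sum at most $z_e$, and $\sum_er_e^2\le R(z)$.

It remains to treat the summands $z_{ib_i}$. Define an assignment $\sigma$ by $z_{i\sigma_i}=\max\{z_{i0},z_{i1}\}$, breaking ties so that $\sigma$ extends $a$. Put $\delta_\ell=z_\ell-\bar u$ if $\ell$ is true under $\sigma$, and $\delta_\ell=z_\ell$ otherwise. If $\ell$ is the true literal and $\ell'$ the false literal of $i$, then
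\[
\delta_{\ell'}^2\le z_{i0}z_{i1},\qquad \delta_\ell=(z_{i0}+z_{i1}-u_i)+(u_i-\bar u)-\delta_{\ell'} .
\]
By \eqref{exp}, $\sum_i(u_i-\bar u)^2=O(R(z))$. Hence $\sum_\ell\delta_\ell^2=O(R(z))$.

Suppose first that $\sigma$ differs from $b$ in at least $\theta N$ variables. Use the main term $\bar u$ if $\sigma_i=b_i$, and $0$ otherwise, with error $|\delta_{ib_i}|$. These main terms sum to at most $(k-\theta N)\bar u$.

Otherwise, by \eqref{far}, $\sigma$ violates at least $\theta N$ clauses. For each violated clause $C$, since $z_C\ge0$,
\[
\bar u\le|u_{i(C)}-\bar u|+\sum_{\ell\in C}\delta_\ell+\Big|\sum_{\ell\in C}z_\ell-u_{i(C)}-2z_C\Big| .
\]
Square these inequalities and add them. As each variable occurs at most $D$ times, we get $\theta N\bar u^2=O(R(z))$. Thus $\sum_iz_{ib_i}^2=O(R(z))$, and we use the main term $0$ with error $z_{ib_i}$.
\end{proof}

\begin{proposition}\label{core}
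There are constants $\varepsilon_0,c_0>0$ with the following property. Let $\Psi$ satisfy \eqref{gam}. Let $M'$ be symmetric with $\mn{M'-M^a}\le\varepsilon_0$, and let $\Psi'$ be a linear function whose coefficients differ from those of $\Psi$ by at most $\varepsilon_0$. Then $M'$ is strictly copositive, and:
\begin{itemize}
\item[(i)] if $a$ is good, then $\Psi'(v,w)\ge c_0\|(v,w)\|_1$ for all $(v,w)\in\Gamma(M')$;
\item[(ii)] if $a$ is bad, then $\Psi'(v^0,w^0)<0$ for some $(v^0,w^0)\in\Gamma(M')$, and the inequality defining $\Gamma(M')$ is strict at this point for all $d\ne0$.
\end{itemize}
\end{proposition}
\begin{proof}
We take $\varepsilon_0\le\nu^2/2$, which gives strict copositivity.

(i) Let $(v,w)\in\Gamma(M')$ with $v=(s,z)$. The selectors $s_{i0}$ and $s_{i1}$ cannot both be positive, because the direction $(1,-1)$ in these two coordinates has negative curvature. So there is $b\in\{0,1\}^{V_2}$ such that $s$ is supported on the literals $ib_i$. Write $S_i=s_{ib_i}$.

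We first derive a family of lower bounds on $w$. Let $0\le s'\le s$, and let $\zeta\ge0$ be a $z$-vector supported on $\cK^a$ with $R(\zeta)=0$. The vector $d=(-s',\zeta/\nu)$ satisfies $d\ge-v$. Since $w$ vanishes on the support of $s$, we have $w^Td=w_z^T\zeta/\nu$, where $w_z$ is the $z$-part of $w$. By \eqref{M},
\[
\tfrac12d^TM'd\le\tfrac12\|s'\|^2-\frac1\nu\sum_\ell s'_\ell L_\ell(\zeta)+\tfrac12\|\zeta\|^2+\tfrac{\varepsilon_0}2\|d\|^2 .
\]
As $\varepsilon_0\|d\|^2\le\|s'\|^2+\|\zeta\|^2$, the definition of $\Gamma(M')$ gives
\begin{equation}\label{test}
w_z^T\zeta\ge\sum_\ell s'_\ell L_\ell(\zeta)-\nu\big(\|s'\|^2+\|\zeta\|^2\big).
\end{equation}

\emph{The edge variables.} Let $e\in E_2$ and $i\in e$. Apply \eqref{test} with the value $S_i$ in the three coordinates $s_{ib_i}$, $z_e$, $z_{e,i}$, and with zero elsewhere. It shows that the components of $w$ at $z_e$ and $z_{e,i}$ sum to at least $(1-3\nu)S_i$. Use the endpoint of each edge with the larger $S_i$. If $W_E$ denotes the sum of $w$ over all edge variables, we obtain
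\begin{equation}\label{WE}
W_E\ge\frac12\sum_{ij\in E_2}(S_i+S_j)+\frac12\sum_{ij\in E_2}|S_i-S_j|-3\nu D\|s\|_1 .
\end{equation}

\emph{The formula variables.} Since $a$ is good, $(a,b)$ extends to a satisfying assignment. Let $\tau$ be a median of the numbers $S_i$. Then $\|s\|_1\ge\tau k/2\ge\tau N/4$. Define $\zeta$ by giving the value $\tau$ to all $u_i$ and to all true literals, the value $\tau(n_C-1)/2$ to $z_C$, and zero to the other variables. Here $n_C\in\{1,2,3\}$ is the number of true literals in $C$. Then $R(\zeta)=0$, $L_{ib_i}(\zeta)=\tau$, and all entries of $\zeta$ lie in $[0,\tau]$. Put $s'_{ib_i}=\min\{S_i,\tau\}$, so that $\|s'\|^2+\|\zeta\|^2\le(D+3)N\tau^2$.

Let $W_F$ be the sum of $w$ over all formula variables. Dividing \eqref{test} by $\tau$ gives
\[
W_F\ge\sum_i\min\{S_i,\tau\}-4\nu(D+3)\|s\|_1 ,
\]
which also holds trivially if $\tau=0$. Since $\min\{S_i,\tau\}\ge S_i-|S_i-\tau|$, the first inequality in \eqref{exp} yields
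\begin{equation}\label{WF}
W_F\ge\|s\|_1-\frac1h\sum_{ij\in E_2}|S_i-S_j|-4\nu(D+3)\|s\|_1 .
\end{equation}

Now $\omega^Tw\ge\Lambda W_E+W_F$. When we insert \eqref{WE} and \eqref{WF}, the terms $|S_i-S_j|$ cancel because $\Lambda=2/h$. By the choice of $\nu$,
\[
\omega^Tw\ge\frac\Lambda2\sum_{ij\in E_2}(S_i+S_j)+\Big(1-\frac\theta4\Big)\|s\|_1 .
\]
Together with \eqref{gam}, this gives $\Psi(v,w)\ge\frac\theta4\|v\|_1$. We also have
\[
\tfrac\theta8\|w\|_1\le\omega^Tw\le\Psi(v,w)+(1+\Lambda D)\|v\|_1 .
\]
Hence $\Psi(v,w)\ge2c_0\|(v,w)\|_1$ for a constant $c_0>0$. Assertion (i) follows if $\varepsilon_0\le c_0$.

(ii) Let $b$ be a witness for $a$. Let $v^0$ have the value $1$ at the selectors $s_{ib_i}$ and zero elsewhere. Let $w^0$ have the value $2$ at the opposite selectors, $(k-\theta N)/N$ at each $u_i$, $1$ at each $z_e$, and zero elsewhere. Then
\[
\Psi(v^0,w^0)=-\Big(1-\frac\theta2\Big)k-\Lambda|E_2|+\frac{\theta k}4+(k-\theta N)+\Lambda|E_2|\le-\frac{\theta N}4 .
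\]
Since $\|(v^0,w^0)\|_1\le(D+4)N$, we have $\Psi'(v^0,w^0)<0$ if $\varepsilon_0<\theta/(4D+16)$.

It remains to show that $(v^0,w^0)\in\Gamma(M')$. Let $v=(s,z)\ge0$ and $d=v-v^0$. Write $d_i=s_{ib_i}-1\ge-1$, and let $o_i\ge0$ be the value of the opposite selector. With $\lambda_i,\rho_i$ from Lemma \ref{err}, we have
\[
d_iL_{ib_i}(z)\ge-\lambda_i-|d_i|\rho_i\ge-\lambda_i-\tfrac14d_i^2-\rho_i^2 .
\]
Furthermore, $2d_io_i+2o_i\ge0$, and the terms of \eqref{M} that couple $o_i$ with $z$ are nonnegative. Consequently,
\begin{align*}
\tfrac12d^TM^ad+(w^0)^Td\ge{}&\sum_i\big(\tfrac14d_i^2+\tfrac12o_i^2\big)+\tfrac{\nu^2}2\|z\|^2+\Big[KR(z)-\sum_i\rho_i^2\Big]\\
&+\Big[(k-\theta N)\bar u+\sum_ez_e-\sum_i\lambda_i\Big]\ \ge\ \tfrac{\nu^2}2\|d\|^2 .
\end{align*}
Replacing $M^a$ by $M'$ leaves at least $\frac{\nu^2}4\|d\|^2$. This proves (ii).
\end{proof}

\subsection{The hardness of the existence problem}\label{s42}
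We now place all the cones $\Gamma(M^a)$ in a single program, and exclude every other candidate for a bi-local solution.

The leader has one variable $p_{[j]}$ for each $j\in\cK$, except that for $i\in V_1$ the \emph{twins} $z_{i0}$ and $z_{i1}$ share a single one. Thus, for every $a$, the map $j\mapsto[j]$ is a bijection from $\cK^a$ onto the coordinates of $p$. Twins have the same weight, so $\omega^Tp$ is well defined. Put $\Omega=2\mu+3$ and $U=\mu+\Omega+3$. The variables are
\[
x=(p,r),\qquad y=(v,a,t,g),
\]
where $r,v,t,g$ are indexed by $\cK$ and $a$ by $V_1$. The coordinates of $p$ range over $[-U,U]$, and all other coordinates over $[0,1]$. The program $\sP$ is given by
\begin{align}
f={}&\tfrac12v^TMv-\sum_{j\in\cK}p_{[j]}v_j
+\sum_{i\in V_1}\big[\Omega a_iz_{i0}+\Omega(1-a_i)z_{i1}+a_i(1-a_i)\big]\notag\\
&+\sum_{j\in\cK}\Big[\tfrac12g_j^2-g_j\Big(t_j+\frac{r_j-3}4\Big)+t_j(1-2v_j+5r_j)-t_j^2\Big],\label{f}\\
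F={}&\alpha_v^Tv-\omega^Tp+\sum_{j\in\cK}(r_j-8g_j).\label{F}
\end{align}
For a selector $j$ we set $(\alpha_v)_j=\gamma_j+(M\omega)_j$, with $\gamma_j$ from \eqref{gam}. For all other $j$ we set $(\alpha_v)_j=1+\mu\Lambda$. The row of $M$ belonging to a selector is supported on $\cK^a$ for every binary $a$. Hence the vector $\gamma^a=\alpha_v-M^a\omega$, with all vectors restricted to $\cK^a$, satisfies \eqref{gam}.

The program is constructed in polynomial time. It is sparse, and its coefficients and bounds lie in a fixed finite set. The bits $a_i$ decide which twins are available. The variables $r,t,g$ serve to exclude solutions with $v_j=1$.

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\sP'$, with objectives $F'$ and $f'$, be an $\varepsilon$-perturbation of $\sP$. The constant $\varepsilon$ will be decreased finitely many times. First we require $(U+2)\varepsilon\le1/10$. Then, on $X\times Y$, each component of $\nabla_yf'$ is within $1/10$ of the corresponding one among
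\begin{equation}\label{grad}
\begin{aligned}
\partial_{v_j}f&=(Mv)_j-p_{[j]}-2t_j+\Omega\chi_j, &\qquad \partial_{a_i}f&=\Omega(z_{i0}-z_{i1})+1-2a_i,\\
\partial_{t_j}f&=1-2v_j+5r_j-2t_j-g_j, & \partial_{g_j}f&=g_j-t_j+(3-r_j)/4 .
\end{aligned}
\end{equation}
Here, for binary $a$, $\chi_j=0$ if $j\in\cK^a$ and $\chi_j=1$ otherwise. In Steps 1--3, $(x,y)$ is a bi-local solution of $\sP'$.

\emph{Step 1: the structure of $y$.} The function $f'$ is strictly concave in each $a_i$ and in each $t_j$, and $y$ is a local minimizer. So these variables are binary, and their partial derivatives are nonzero. The KKT conditions and \eqref{grad} give the following facts.
\begin{itemize}
\item If $t_j=0$, then $\partial_{g_j}f'>0$ and $g_j=0$.
\item If $t_j=1$, then $0<g_j<1$. Moreover, $\partial_{t_j}f'\le0$ gives $5r_j\le4.1$, so $r_j<1$.
\item If $j\in\cK^a$ and $j'\notin\cK^a$ are twins, then $\partial_{v_{j'}}f'>\partial_{v_j}f'$, by the choice of $\Omega$.
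\item If $\partial_{v_j}f'\ge0$, then $p_{[j]}<U$. If $\partial_{v_j}f'=0$, then $|p_{[j]}|<U$.
\end{itemize}

\emph{Step 2: a test that uses only the unperturbed data.} Let $Z$ be the set of follower's variables at which $\nabla_yf'$ vanishes. It consists of some of the $v_j$ and of those $g_j$ with $t_j=1$. Assign the \emph{control} $p_{[j]}$ to $v_j\in Z$, and let $g_j\in Z$ be its own control. By Step 1, the controls are distinct and lie strictly between their bounds. The Jacobian of $(\nabla_yf)_Z$ with respect to the controls is diagonal with entries $\pm1$. For $f'$, this Jacobian therefore has an inverse with $\mn{\cdot}$-norm at most $2$.

Call $d=(d_x,d_y)$ \emph{admissible} if $d_x$ is a feasible direction of $X$ at $x$, if $d_y$ vanishes in the coordinates where $y$ is at a bound, and if $(Qd_y+Ad_x)_Z=0$ for the unperturbed $Q$ and $A$. For the perturbed matrices, the residual of this equation has $l_1$-norm at most $\varepsilon\|d\|_1$. A correction of the controls of $l_1$-norm at most $2\varepsilon\|d\|_1$ removes it, and produces a direction satisfying \eqref{adm} for $\sP'$. Lemma \ref{nec} then gives $F(d)\ge-O(\varepsilon)\|d\|_1$. For a small constant $\varepsilon$, we conclude that
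\begin{equation}\label{nodesc}
\text{no admissible $d$ with $\|d\|_1\le\mu+2$ satisfies $F(d)\le-\theta/8$.}
\end{equation}

\emph{Step 3: the candidates.} We apply \eqref{nodesc} four times, listing only the nonzero coordinates of $d$.
\begin{enumerate}
\item If $t_j=1$, then $d_{r_j}=1$, $d_{g_j}=1/4$ is admissible and $F(d)=-1$. Hence $t=0$ and $g=0$.
\item If $r_j>0$, then $d_{r_j}=-1$ is admissible and $F(d)=-1$. Hence $r=0$. Now $\partial_{t_j}f'\ge0$ gives $v_j<1$, and so $\partial_{v_j}f'\ge0$, for all $j$. By the fact on twins, $\partial_{v_j}f'>0$ and $v_j=0$ for $j\notin\cK^a$.
\item If $j\in\cK^a$ and $\partial_{v_j}f'>0$, then $d_{p_{[j]}}=1$ is admissible and $F(d)=-\omega_j\le-\theta/8$. Hence $\partial_{v_j}f'=0$ for all $j\in\cK^a$, and no coordinate of $p$ is at a bound.
\item If $v_j>0$, let $d_{v_j}=1$ and $d_{p_{[l]}}=M_{lj}$ for $l\in\cK^a$. Both $d$ and $-d$ are admissible, and $|F(d)|=|\gamma^a_j|\ge1/2$. Hence $v=0$.
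\end{enumerate}
Thus $(x,y)$ is one of the points
\[
x^a=(p^a,0),\qquad y^a=(0,a,0,0),\qquad a\in\{0,1\}^{V_1},
\]
where $p^a$ solves the linear system $\partial_{v_j}f'=0$, $j\in\cK^a$. The matrix of this system is within $\varepsilon$ of $-I$, and its constant terms are at most $2\varepsilon$ in absolute value. So $p^a$ exists for every $a$, is unique, and satisfies $\|p^a\|_\infty\le4\varepsilon$.

\emph{Step 4: which candidates are solutions.} Fix any binary $a$. By \eqref{grad}, $y^a$ is a KKT point with $I_f=\emptyset$ and $I_0=\cK^a$, and $J$ consists of the coordinates of $r$. The matrix \eqref{schur} is a principal submatrix $M'$ of $Q'$ with $\mn{M'-M^a}\le\varepsilon$. It is strictly copositive for $\varepsilon\le\varepsilon_0$. As the system defining $p^a$ is nonsingular, $(x^a,y^a)$ is a regular vertex.

For the unperturbed data, the coordinates in \eqref{coord} satisfy $d_p=M^av-w$. Hence
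\[
F(d_x,d_y)=\sum_jd_{r_j}+(\gamma^a)^Tv+\omega^Tw .
\]
For $\sP'$, the matrix expressing $d_p$ through $(d_r,v,w)$ changes by $O(\varepsilon)$ in the norm $\mn{\cdot}$. So each coefficient in \eqref{coord} changes by $O(\varepsilon)$. Choose $\varepsilon$ so that these changes are at most $\varepsilon_0$; in particular, $\hat\beta\ge1/2$ componentwise.

By Propositions \ref{exact} and \ref{core}, $(x^a,y^a)$ is a bi-local solution if $a$ is good, and it is not one if $a$ is bad. For good $a$ we also obtain \eqref{sharp}, since $\|(d_x,d_y)\|_1=O(\|(d_r,v,w)\|_1)$. Therefore case (a) of Theorem \ref{hrt} gives (Y), and case (b) gives (N).
\end{proof}

\subsection{Upper bounds}\label{s43}
We use the result of Vavasis \cite{V} that a rational quadratic function has a global minimizer of polynomial size on a nonempty rational polytope. In particular, strict copositivity and global optimality over a box are in coNP.

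\begin{proof}[Proof of Theorem \ref{main}(ii)]
A certificate consists of a rational $\varepsilon$-perturbation, a rational point $(x^*,y^*)$ and a rational $\lambda>0$, all of polynomial size. It is accepted if:
\begin{itemize}
\item[(C1)] the point is a regular vertex, $\hat\beta\ge0$, and all principal minors of the matrix $M$ in \eqref{schur} are nonzero;
\item[(C2)] $\gamma^Tv+\omega^Tw\ge\lambda\|(v,w)\|_1$ for all rational $(v,w)\in\Gamma(M)$ of size at most $L$.
\end{itemize}
Here $L$ is the size bound of Lemma \ref{dense} for the least $l$ with $(\lambda+\|(\gamma,\omega)\|_\infty)H2^{-l}<\lambda$. It is polynomial in the size of the certificate. Condition (C1) is in coNP. Given (C1), membership in $\Gamma(M)$ is in coNP, so (C2) is in $\Pi_2^p$. The existence of an accepted certificate is thus a $\Sigma_3^p$ property.

If a certificate is accepted, then Lemma \ref{dense} and (C2) show that $\gamma^Tv+\omega^Tw\ge0$ on all of $\Gamma(M)$. By Proposition \ref{exact}, the point is a bi-local solution. So no certificate is accepted in case (N).

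Suppose that (Y) holds. We choose an $\varepsilon/2$-perturbation $\sP'$ of polynomial size such that:
\begin{itemize}
\item[(G1)] all principal minors of $Q'$ are nonzero;
\item[(G2)] any defining functions with a common zero have linearly independent gradients;
\item[(G3)] $\nabla F'$ lies in no proper subspace spanned by gradients of defining functions.
\end{itemize}
To do so, keep $A$ and take $Q'=Q+\tau I$. Property (G1) excludes at most $m2^m$ values of $\tau$. If (G2) fails for a family of defining functions, a linear dependence among their gradients must involve a component of $\nabla_yf'$. The existence of a common zero then imposes a nontrivial affine equation on $q'$. So (G2) holds for $q'$ outside $2^{O(n+m)}$ hyperplanes, and likewise (G3) holds for $(\alpha',\beta')$ outside $2^{O(n+m)}$ hyperplanes. A grid with $G$ values in each coordinate is not covered by fewer than $G$ hyperplanes. All the choices can therefore be made with polynomial size.

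Let $(x^*,y^*)$ be a bi-local solution of $\sP'$. The form $d^TQ'd$ is nonnegative on the critical cone. If it vanished at a nonzero $d$ in this cone, then $Q'd$ would vanish on the support of $d$, contrary to (G1). So the SOSC holds.

By Lemma \ref{nec}, $F'$ vanishes on every direction that preserves all defining functions vanishing at $(x^*,y^*)$. Thus $\nabla F'$ lies in the span of their gradients. By (G3) and (G2), these gradients form a basis. The point is a regular vertex, and hence is rational of polynomial size. The principal minors of $M$ are quotients of principal minors of $Q'$, so they are nonzero. Proposition \ref{exact} gives $\hat\beta\ge0$ and $\gamma^Tv+\omega^Tw\ge0$ on $\Gamma(M)$.

Finally, with the sign convention of Section \ref{sec3}, add to $F'$ the linear part of $\lambda\sum_{j\in I_0}(y_j+\partial_{y_j}f')$. For a suitable $\lambda>0$ of polynomial size, the result is an $\varepsilon$-perturbation of $\sP$. On $\Gamma(M)$, this adds $\lambda\|(v,w)\|_1$ to \eqref{coord}. Hence (C1) and (C2) hold.
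\end{proof}

The following three problems, which are close to {\sc Bi-local}, lie lower in the hierarchy.

\begin{proposition}\label{easy}\leavevmode
\begin{itemize}
\item[(i)] Given a rational linear--quadratic program and rationals $\tau$ and $\varepsilon>0$, it is in $\Sigma_2^p$ to distinguish whether all its $\varepsilon$-perturbations have global optimal value at most $\tau-\varepsilon$, or all have global optimal value greater than $\tau$.
\item[(ii)] It is in {\rm NP} to decide whether a rational linear--quadratic program has a bi-local solution at which the Jacobian uniqueness conditions hold.
\item[(iii)] Let $F=-f$ be a rational quadratic polynomial in $(x,y)$, and let a perturbation change each of its coefficients by at most $\varepsilon$. Then the analogue of {\sc Bi-local}, which concerns local minimax points on $X\times Y$, is in {\rm NP}.
\end{itemize}
\end{proposition}
\begin{proof}
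(i) Guess a rational $\varepsilon$-perturbation and a rational point with upper level value at most $\tau$, and check feasibility in coNP. In the second case no guess succeeds.

In the first case, let $(\bar x,\bar y)$ be a global solution of the given program. Add $\frac\lambda2\|y-\bar y\|^2$ to $f$, where $\lambda>0$ has polynomial size and is so small that this is an $\varepsilon/2$-perturbation. The lower level objective at $\bar x$ now exceeds its value at $\bar y$ by at least $\frac\lambda2\|y-\bar y\|^2$ on $Y$. Round $\bar x$ within $X$, and round the new vector $q$. If this changes $Ax+q$ by a vector of norm at most $\delta$, then every lower level minimizer is within $2\delta/\lambda$ of $\bar y$. With polynomially many digits, the upper level value increases by less than $\varepsilon$. By \cite{V}, one of these minimizers has polynomial size.

(ii) Guess the active bounds, and test $Q_{I_fI_f}$ for positive definiteness. By Lemma \ref{model} with $I_0=\emptyset$, the local response $y(x)$ is an affine function determined by the guess. By Lemma \ref{loc}, bi-local optimality amounts to sign conditions on the constant gradient of $F(x,y(x))$. The existence of a strictly complementary KKT point with the guessed active bounds is a linear feasibility problem with strict inequalities.

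(iii) Suppose that (Y) holds. As in the preceding proof, choose a perturbation of polynomial size in which all principal minors of $\nabla^2F$ are nonzero. On the affine hull of each face of $X\times Y$, the function $F$ then has a unique critical point. Choosing the linear coefficients outside $2^{O(n+m)}$ hyperplanes, we ensure that at each of these points the partial derivatives in the fixed coordinates are nonzero.

Let $(x^*,y^*)$ be a bi-local solution of the perturbed problem. The SOSC holds, as before. Terms of $f$ that depend only on $x$ do not affect the follower, so Lemma \ref{model} applies. It gives
\[
F(x,y)=F(x^*,y^*)+\nabla_xF(x^*,y^*)^T(x-x^*)+O(\|x-x^*\|^2)\qquad\text{for }y\in S_\rho(x).
\]
Hence $(x^*,y^*)$ is the critical point of the smallest face containing it. It has polynomial size, and strict complementarity holds for both players. At such a point, $F(x,y(x))$ is quadratic and has nonzero partial derivatives in the coordinates that are at a bound. Its local minimality is decided by checking signs and one matrix for positive semidefiniteness. The perturbation and the point therefore form a certificate that can be checked in polynomial time. No such certificate exists in case (N).
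\end{proof}

\subsection{Consequences for algorithms and optimality conditions}\label{s44}
By Proposition \ref{easy}(i), a $\Sigma_2^p$ oracle suffices for the global problem, up to perturbation. The first consequence is that it does not suffice for locating a bi-local solution, even roughly.

\begin{corollary}
Let $\varepsilon$ be the constant of Theorem \ref{main}. Suppose that a polynomial time algorithm with a $\Sigma_2^p$ oracle, given a program of type {\rm(Y)}, returns a point at $l_\infty$-distance less than $1/2$ from a bi-local solution of some $\varepsilon$-perturbation. Then $\Sigma_3^p={\rm P}^{\Sigma_2^p}$, and the polynomial hierarchy collapses.
\end{corollary}
\begin{proof}
Run the algorithm on \eqref{f}--\eqref{F} for its polynomial time bound, and reject if it returns no point. Otherwise round the $a$-part of the output to a binary vector. Ask the oracle whether this vector is bad, and accept if it is not. In case (a) of Theorem \ref{hrt}, the rounded vector is the $a$-part of a bi-local solution, so it is not bad by Section \ref{s42}. In case (b), every vector is bad.
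\end{proof}

Next we consider the verification of a given point. If $A'$ is square and nonsingular, put $x(\sP')=-(A')^{-1}q'$. This is the leader's decision at which the lower level gradient vanishes at $y=0$.

\begin{theorem}[Checking optimality]\label{check}
There is an absolute constant $\varepsilon>0$ for which the following problem is $\Pi_2^p$-hard. The input is a linear--quadratic program $\sP$ with $X=[-1,1]^m$, $Y=[0,1]^m$, $A=-I$ and $q=0$, which is sparse and has coefficients in a fixed finite set. One must distinguish whether $(x(\sP'),0)$ is a local solution of every $\varepsilon$-perturbation $\sP'$, or of none. In the hard instances this point is always a regular vertex and $S(x(\sP'))=\{0\}$, so the same statement holds for bi-local solutions.
\end{theorem}
\begin{proof}
Use Theorem \ref{hrt} with $V_1=\emptyset$. Take $x=p$, $y=v$ and
\[
f=\tfrac12v^TMv-p^Tv,\qquad F=\alpha_v^Tv-\omega^Tp .
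\]
For a small constant $\varepsilon$, the point $x(\sP')$ lies in the interior of $X$ and $Q'$ is strictly copositive. So $0$ is the unique lower level minimizer at $x(\sP')$. Step 4 of Section \ref{s42} applies with $J=\emptyset$. The point is a regular vertex, and it is a bi-local solution in case (a) but not in case (b). Lemma \ref{loc} transfers this to local solutions.
\end{proof}

\begin{corollary}\label{nocond}
Let $\mathcal S\in\Sigma_2^p$ be a sufficient optimality condition, that is, a set of pairs each consisting of a rational linear--quadratic program and one of its rational local or bi-local solutions. Fix any polynomial size bound. Unless $\Sigma_2^p=\Pi_2^p$, there is a program $\sP$ with both of the following properties, where $\varepsilon$ is the constant of Theorem \ref{check}:
\begin{itemize}
\item[(i)] for every $\varepsilon$-perturbation $\sP'$, the point $(x(\sP'),0)$ is a regular vertex and is a local and bi-local solution;
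\item[(ii)] $\mathcal S$ fails at this point for every rational $\varepsilon$-perturbation whose size is within the fixed polynomial of the size of $\sP$.
\end{itemize}
\end{corollary}
\begin{proof}
Otherwise the positive instances constructed in Theorem \ref{check} could be separated from the negative ones in $\Sigma_2^p$, by guessing $\sP'$ and testing $\mathcal S$.
\end{proof}

The class $\Sigma_2^p$ contains NP and coNP. Thus the corollary covers conditions asserting the existence of multipliers of polynomial size, as well as copositivity conditions. For quadratic programs with one level, in contrast, the Jacobian uniqueness conditions are sufficient, decidable in polynomial time and generically necessary.

\begin{remark}
The dichotomy of Theorem \ref{check} also survives nonlinear perturbations. Let $\tilde F\in C^1$ and $\tilde f\in C^2$ satisfy
\[
\|\nabla\tilde F-\nabla F\|_\infty\le\varepsilon,\qquad \|\nabla\tilde f-\nabla f\|_\infty\le\varepsilon,\qquad \mn{\nabla^2\tilde f-\nabla^2f}\le\varepsilon\qquad\text{on }X\times Y.
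\]
The map $x\mapsto x+\nabla_y\tilde f(x,0)$ is a contraction of $X$, so $\nabla_y\tilde f(x^*,0)=0$ at a unique point $x^*$, which is interior. Taylor's formula gives $\tilde f(x,y)-\tilde f(x,0)\ge\nabla_y\tilde f(x,0)^Ty+\frac{\nu^2}4\|y\|^2$. Hence the lower level minimizers are $O(\|x-x^*\|)$.

The derivatives at $(x^*,0)$ define an $\varepsilon$-perturbation $\sP'$ with $q'=0$. Along feasible sequences with $x\to x^*$, every limit $(d_x,d_y)$ of $(x-x^*,y)/\|x-x^*\|$ is such that $d_y$ minimizes $f'(d_x,\cdot)$ on the orthant. In case (a), Proposition \ref{core}(i) gives $F'(d_x,d_y)>0$, so $(x^*,0)$ is a strict local solution. In case (b), move $x$ in the direction corresponding to $(v^0,w^0)$. By Proposition \ref{core}(ii), the minimizer $v^0$ for this direction is unique. The rescaled responses converge to it, and $\tilde F$ decreases.
\end{remark}

\begin{remark}
None of the bi-local solutions in Theorem \ref{main}(i) is a local solution of the KKT reformulation. Indeed, raising one selector while keeping $w=0$ preserves the lower level KKT conditions and decreases the upper level objective, by \eqref{gam}. So the equivalence in \cite[Theorem 4.1]{LXZ} fails, in the absence of strict complementarity, on whole balls of programs of constant radius.
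\end{remark}

\section{Conclusions}\label{sec5}
For linear--quadratic bilevel programs on boxes, the existence of a bi-local solution satisfying the Jacobian uniqueness conditions is in NP. Without strict complementarity, the perturbation-robust existence problem is $\Sigma_3^p$-complete, while the corresponding global problem is in $\Sigma_2^p$. Checking local optimality is $\Pi_2^p$-hard in the same robust sense. Both lower bounds hold for sparse programs with bounded coefficients and for perturbations of constant size, so they cannot be removed by assuming generic data. The upper bound concerns the promise problem; for the exact existence problem we have proved only $\Sigma_3^p$-hardness. We have also not settled whether case (N) of the existence theorem persists under arbitrary nonlinear perturbations.

\end{document}
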